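# Fractional AdWords and Allocation in Bounded Degree Graphs: Asymptotically Tight and Exact Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online budgeted allocation in $(k,d)$-bounded graphs, where $k<d$ are known to the algorithm. Cohen and Peng (ESA 2023) gave tight ratios for the case in which all bidders interested in a product bid the same amount. They also showed that these ratios can fail for general AdWords, but left the optimal AdWords ratio undetermined.

We determine this ratio for fractional AdWords up to an additive $13/d$. Let $\alpha=k/d$. As $d\to\infty$, the ratio is $1-1/e$ for every $\alpha\le (e-2)/(e-1)\approx0.418$. Above this threshold it is $1-ue^{-u}$, where $u/(e^u-1)=1-\alpha$. For integer $k$ and $\alpha$ strictly between the threshold and $1$, we also find the exact coefficient of $1/d$. The upper bounds hold already for vertex-weighted matching.

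For the fractional allocation problem we find the exact ratio for every $d$ and every real $k\in[1,d)$. It is strictly larger than the allocation guarantee of Cohen and Peng. Under the small-bid assumption, the results carry over to randomized integral algorithms.

**Keywords and phrases** Online matching, AdWords, bounded-degree graphs, primal-dual analysis

## 1 Introduction

In the AdWords problem of Mehta et al. [16], a seller receives products (ad slots) one at a time. Each must be assigned immediately to one of several bidders with limited budgets. When bids are small compared with budgets, the best competitive ratio is $1-1/e$. This barrier is already present in online bipartite matching [13].

Naor and Wajc [17] proposed a structural assumption under which the barrier can be passed. In a *$(k,d)$-graph*, at most $d$ bidders want any one product, and the bids of each bidder add up to at least $k$ times its budget. Write $\alpha=k/d$. Giving each interested bidder a $1/d$ fraction of each product fills an $\alpha$ fraction of every budget. The fractional problem is therefore trivial for $k\ge d$. This paper asks how much the assumption helps when $k<d$.

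**Related work.** In the *allocation problem*, all positive bids on a product are equal. Buchbinder et al. [5] obtained the ratio $1-(1-1/d)^d$ for it when products have degree at most $d$, and Azar et al. [3] proved a matching upper bound. The regime $k\ge d$ was studied by Naor and Wajc [17] and by Albers and Schubert [1, 2]. Their tight matching bounds are unaffected by vertex weights. Randomized integral matching with unit capacities and degree bounds is studied in [4, 7, 12].

The closest work is that of Cohen and Peng [6], who considered $k\le d$. Their main result is the tight ratio
$$\tau(k,d)=1-(1-k/d)(1-1/d)^{d-k}$$
for fractional $b$-matching with integer $k$. For the allocation problem with real $k$ they obtained $\tau(\alpha)=1-(1-\alpha)e^{\alpha-1}$, which is tight as $d\to\infty$.

For AdWords, they solved a linear program numerically and obtained the upper bound $0.69485<\tau(1/2)$ at $(k,d)=(50,100)$. They gave no AdWords algorithm. We know of no earlier guarantee for AdWords with $1\le k<d$ that exceeds $\max\{1-1/e,\alpha\}$.

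**Our Contributions.** First, we remove the equal-bids assumption. Let $\alpha_0=(e-2)/(e-1)$. Put $u=1$ if $\alpha\le\alpha_0$, and otherwise let $u>1$ solve $u/(e^u-1)=1-\alpha$. Define
$$\rho(\alpha)=1-ue^{-u},\qquad \kappa(\alpha)=\frac{(1-\alpha)\,u^2e^{-u}}{2\alpha\,(u-\alpha)}\quad(\text{the latter for }\alpha>\alpha_0).$$
Sections 3 and 4 show that the optimal ratio for fractional AdWords in $(k,d)$-graphs

- lies between $\rho(\alpha)$ and $\rho(\alpha)+13/d$ for all real $0\le k<d$;
- equals $\rho(\alpha)+\Theta(1/d)$ when $\alpha$ is bounded away from $1$;
- equals $\rho(\alpha)+\kappa(\alpha)/d+O(1/d^2)$ when $k$ is an integer and $\alpha$ lies in a compact subset of $(\alpha_0,1)$.

Thus, for large $d$, the degree assumption gives no constant gain until $k/d$ exceeds $\alpha_0$. At $(k,d)=(50,100)$, our bounds narrow the known interval from $[0.6321,\,0.69485]$ to $[0.6423,\,0.6455]$.

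The same three statements hold for fractional vertex-weighted matching. Since $\rho(\alpha)<\tau(\alpha)$ for all $0<\alpha<1$, vertex weights alone lower the limiting ratio at every such $\alpha$. See Figure 1.

| | $\alpha=1/3$ | $\alpha=1/2$ | $\alpha=2/3$ | $\alpha=3/4$ |
|---|---|---|---|---|
| AdWords, earlier guarantee | 0.6321 | 0.6321 | 0.6667 | 0.7500 |
| AdWords, optimal ratio $\rho(\alpha)$ | 0.6321 | 0.6423 | 0.7163 | 0.7742 |
| Allocation, optimal ratio $\tau(\alpha)$ [6] | 0.6577 | 0.6967 | 0.7612 | 0.8053 |

**Figure 1** Fractional competitive ratios as $d\to\infty$ with $k/d\to\alpha$.

Second, we solve the fractional allocation problem at every finite $d$. For real $k\in[1,d)$ and $n=\lfloor d-k\rfloor$, Sections 5 and 6 show that the optimal ratio is
$$\tau^*(k,d)=1-\frac{k+n}{d}\Big(1-\frac kd\Big)\Big(1-\frac1d\Big)^{n}.$$
This is strictly larger than $\tau(\alpha)$, and it equals $\tau(k,d)$ for integer $k$. It therefore extends the $b$-matching theorem of [6] to arbitrary prices and real $k$.

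We do not determine the AdWords ratio exactly at finite $d$, and we give no integral algorithm for large bids.

**Techniques.** Our AdWords algorithm divides revenue between products and bidders, as is usual in primal-dual analyses [5, 9]. Each bidder receives a scaled-down version of the uniform share used in the first step of [6]. It then buys just enough to keep pace with its best bundle in hindsight. This is the threat-based principle from one-way trading [10, 15], which was applied to several inventories in [14]. We record that bundle by a profile, as in work on free disposal [8, 11]. We combine these tools through a market-clearing rule that passes part of each product's dual value to its at most $d$ neighbors.

Our hard instances build on the group elimination of [3, 6]. The new ingredient for AdWords is a sequence of generations of increasing weight. Eliminated light bidders reach degree $k$ through edges to products meant for heavier bidders. Our allocation algorithm uses the equal-splitting rule of [5], with different layers.

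## 2 Preliminaries

### The AdWords problem

The bidders $i\in L$ and their budgets $B(i)>0$ are known in advance. Products $j\in R$ arrive online with bids $b(i,j)\ge0$. Let $N(j)=\{i:b(i,j)>0\}$. When $j$ arrives, a fractional algorithm irrevocably chooses $x_{ij}\ge 0$ for $i\in N(j)$, subject to
$$\sum_{i}x_{ij}\le1\quad(j\in R),\qquad \sum_j b(i,j)x_{ij}\le B(i)\quad(i\in L).$$
Its revenue is $\mathrm{ALG}=\sum_{i,j}b(i,j)x_{ij}$, and $\mathrm{OPT}$ is the largest feasible revenue. Sums over pairs $(i,j)$ range over $i\in N(j)$. The *level* of $i$ is $\ell(i)=\sum_jb(i,j)x_{ij}/B(i)$. We write $t^+=\max\{t,0\}$.

We consider three special cases:

- the *allocation problem*, where $b(i,j)\in\{0,b(j)\}$;
- *$b$-matching*, where $b(i,j)\in\{0,1\}$ and budgets are integers;
- *vertex-weighted matching*, where $b(i,j)\in\{0,B(i)\}$.

▶ **Definition 1** ([17]). An instance is a *$(k,d)$-graph* if $|N(j)|\le d$ for all $j\in R$ and $\sum_jb(i,j)\ge kB(i)$ for all $i\in L$.

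Throughout, $d\ge2$ is an integer, $k\in[0,d)$ is real, and the algorithm knows both. Our fractional algorithms are deterministic. Our upper bounds hold for randomized algorithms against an oblivious adversary.

**Rounding the fractional solution.** In the integral problem, a bidder pays the smaller of its budget and its total winning bids. Standard independent rounding suffices for our purposes.

▶ **Lemma 2.** *If $b(i,j)\le\varepsilon B(i)$ for all $i,j$, a deterministic $c$-competitive fractional algorithm yields a randomized $(1-\sqrt\varepsilon)c$-competitive integral algorithm.*

**Proof.** Independently for each $j$, give $j$ to $i$ with probability $x_{ij}$. The total $W$ of the winning bids of $i$ has mean $\mu\le B(i)$ and variance at most $\varepsilon B(i)\mu$. By the Cauchy–Schwarz and Markov inequalities,
$$\mathbb E(W-B(i))^+\le \mathbb E\big[(W-\mu)\mathbf 1_{W>B(i)}\big]\le\sqrt{\varepsilon B(i)\mu\cdot\mu/B(i)}=\sqrt\varepsilon\,\mu.\qquad◀$$

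Conversely, cutting each product into many equal pieces makes the bids small and preserves Definition 1. An algorithm for the pieces gives a fractional algorithm for the original instance. Our hard instances have rational optimal allocations, so our upper bounds also hold for the integral problem with arbitrarily small bids.

### The function $\rho$

On $[1,\infty)$, the function $u/(e^u-1)$ decreases strictly from $1-\alpha_0$ to $0$. Hence $u=u(\alpha)$ is well defined and continuous on $[0,1)$. Set
$$\theta^*=\frac{u-1}{u-\alpha}\in[0,1),\qquad\text{so that}\qquad 1-\theta^*=\frac{1-\alpha}{u-\alpha}\quad\text{and}\quad \frac{1-\theta^*\alpha}{1-\theta^*}=u.$$

▶ **Lemma 3.**

1. *For $\alpha_0\le\alpha<1$, we have $\alpha+(1-\alpha)e^{-u}=\rho(\alpha)$.*
2. *For $0\le\alpha<1$, we have $\theta^*\alpha+(1-\theta^*)(1-e^{-u})=\rho(\alpha)$.*
3. *For $0<\alpha<1$, we have $\rho(\alpha)<\tau(\alpha)$.*

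**Proof.** For $\alpha\ge\alpha_0$, the definition of $u$ gives $(1-\alpha)(1-e^{-u})=ue^{-u}$. This is item 1.

Since $\theta^*(1-\alpha)=(1-\theta^*)(u-1)$, the left side of item 2 equals
$$\theta^*\big(\alpha+(1-\alpha)e^{-u}\big)+(1-\theta^*)(1-ue^{-u}).$$
Either $\theta^*=0$ or item 1 applies, so this is $\rho(\alpha)$.

For item 3 we need $(1-\alpha)e^{\alpha-1}<ue^{-u}$. This is clear when $u=1$. Otherwise $1-\alpha>e^{-u}/(1-e^{-u})\ge-\ln(1-e^{-u})$, so $e^{\alpha-1}<1-e^{-u}$. Multiply by $1-\alpha$. ◀

## 3 AdWords on bounded-degree graphs

This section proves the following guarantees.

▶ **Theorem 4.** *Fix $\varepsilon>0$. For fractional AdWords in $(k,d)$-graphs, there are deterministic online algorithms with competitive ratio at least*

*(a) $\rho(\alpha)$, for all $0\le k<d$;*

*(b) $\rho(\alpha)+c_\varepsilon/d$, if $\alpha\le1-\varepsilon$, where $c_\varepsilon>0$ depends only on $\varepsilon$;*

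*(c) $\rho(\alpha)+\kappa(\alpha)/d-O_\varepsilon(d^{-2})$, if $\alpha_0+\varepsilon\le\alpha\le1-\varepsilon$.*

### 3.1 The Share-and-Clear algorithm

The algorithm has parameters $\theta\in[0,1)$ and $v>0$. Put
$$r_0=e^{-v},\qquad \lambda=\frac{\theta}{(1-\theta)d}.$$
The *size* of an edge is $s_{ij}=b(i,j)/B(i)$. We split it as $s_{ij}=s'_{ij}+s''_{ij}$, where
$$s'_{ij}=\min\Big\{s_{ij},\Big(k-\sum_{j'<j}s_{ij'}\Big)^+\Big\}$$
is the part lying within the first $k$ units offered to $i$. By Definition 1, $\sum_js'_{ij}=k$.

Each product receives a *charge* $z_j\ge0$, which plays the role of its dual variable. The *margin* of $i$ on $j$ is $r_{ij}=1-z_j/b(i,j)\le 1$. Each bidder keeps a profile $M_i:[r_0,1]\to[0,1]$, initially zero. The value $M_i(t)$ is the total size offered to $i$ at margin at least $t$, capped at $1$.

**Algorithm 1** The Share-and-Clear algorithm.

When product $j$ arrives:

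1. For each $i\in N(j)$, let $\delta_{ij}(t)=\min\{s_{ij},1-M_i(t)\}$. For $r\le1$ define
$$A_{ij}(r)=\int_{r_0}^{\max\{r,r_0\}}\delta_{ij}(t)\,dt,\qquad
\Delta_{ij}(r)=\frac{\theta s'_{ij}}{d}+(1-\theta)\,\frac{\big(A_{ij}(r)-\lambda s''_{ij}(1-r)\big)^+}{\max\{r,r_0\}}.$$
2. Let $X_j(z)=\sum_{i\in N(j)}\Delta_{ij}\big(1-z/b(i,j)\big)/s_{ij}$. If $X_j(0)\le1$, set $z_j=0$. Otherwise choose $z_j>0$ with $X_j(z_j)=1$.
3. For each $i\in N(j)$, set $x_{ij}=\Delta_{ij}(r_{ij})/s_{ij}$. Add $\delta_{ij}(t)$ to $M_i(t)$ for all $t$ with $r_0\le t\le r_{ij}$.

Here $\Delta_{ij}(r)$ is the increase in level that $i$ demands at margin $r$, and $X_j(z)$ is the total demand at charge $z$.

The function $X_j$ is continuous, and $X_j(z)\le\theta|N(j)|/d<1$ for $z\ge\max_ib(i,j)$. Hence step 2 is well defined, and
$$\sum_ix_{ij}\le1,\qquad z_j\sum_ix_{ij}=z_j. \tag{1}$$
From now on $M_i$ denotes the final profile. By induction on arrivals,
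$$M_i(t)=\sum_{j:\,r_{ij}\ge t}\delta_{ij}(t)=\min\Big\{1,\sum_{j:\,r_{ij}\ge t}s_{ij}\Big\}. \tag{2}$$

### 3.2 The potential function

The algorithm never checks the remaining budgets. We bound the level of $i$ using a potential $\int M_i\psi$, for a suitable density $\psi$.

For $h\in[0,1)$ let $a(h)=h+(1-h)\ln(1-h)$. Then $0\le a(h)\le h^2$ and $a(h)=h^2/2+O(h^3)$. Call $(\theta,v)$ *admissible* if there are $h\in[0,1)$ and $y\in(0,1)$ such that
$$a(h)\,y\le\lambda(1-y), \tag{3}$$
$$v-h\big(v+\ln((1-h)y)\big)+k\,a(h)\le\frac{1-\theta\alpha}{1-\theta}. \tag{4}$$
Given such $h$ and $y$, define
$$\psi(t)=\begin{cases}(1-h)/t,&0<t\le(1-h)y,\\ 1/t,&(1-h)y<t\le1.\end{cases}$$

▶ **Lemma 5.** *If $(\theta,v)$ is admissible, then*

1. *$D(r):=\int_{r_0}^r(1-r\psi(t))^+dt\le\min\{a(h)r,\ \lambda(1-r)\}$ for all $r\in[r_0,1]$;*
2. *$\theta\alpha+(1-\theta)\big(\int_{r_0}^1\psi(t)\,dt+k\,a(h)\big)\le1$.*

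**Proof.** Since $\psi(t)\ge(1-h)/t$,
$$D(r)\le\int_{(1-h)r}^r\Big(1-\frac{(1-h)r}{t}\Big)dt=a(h)\,r.$$
If $r\le y$, then (3) gives $a(h)r\le\lambda(1-y)\le\lambda(1-r)$. If $r>y$, then $r\psi(t)\ge1$ for all $t\le r$, so $D(r)=0$. This proves item 1.

We also have $\int_{r_0}^1\psi=v-h\big(v+\ln((1-h)y)\big)^+$. Item 2 now follows from (4). ◀

### 3.3 The algorithm's feasibility

▶ **Lemma 6.** *If $(\theta,v)$ is admissible, Algorithm 1 produces a feasible allocation.*

**Proof.** By (1), only the budgets need checking. Consider an edge with $r=r_{ij}>r_0$. Using $0\le\delta_{ij}\le s_{ij}$ and Lemma 5,
$$A_{ij}(r)-r\int_{r_0}^r\delta_{ij}\psi=\int_{r_0}^r\delta_{ij}(t)\big(1-r\psi(t)\big)\,dt\le s_{ij}D(r)\le s'_{ij}\,a(h)\,r+s''_{ij}\,\lambda(1-r).$$
It follows that
$$\Delta_{ij}(r_{ij})\le\frac{\theta s'_{ij}}d+(1-\theta)\Big(\int_{r_0}^{\max\{r_{ij},r_0\}}\delta_{ij}\psi+a(h)s'_{ij}\Big).$$
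This also holds if $r_{ij}\le r_0$, since then $\Delta_{ij}(r_{ij})=\theta s'_{ij}/d$.

Sum over $j$, and use $\sum_js'_{ij}=k$ and (2):
$$\ell(i)=\sum_j\Delta_{ij}(r_{ij})\le\theta\alpha+(1-\theta)\Big(\int_{r_0}^1M_i\psi+k\,a(h)\Big).$$
Since $M_i\le1$, Lemma 5 gives $\ell(i)\le 1$. ◀

### 3.4 The algorithm's competitive ratio

▶ **Lemma 7.** *If $(\theta,v)$ is admissible, then $\mathrm{ALG}\ge\big(\theta\alpha+(1-\theta)(1-e^{-v})\big)\mathrm{OPT}$.*

**Proof.** We compare both ALG and OPT with
$$\Phi=\sum_jz_j+\sum_iB(i)\int_{r_0}^1M_i(t)\,dt.$$

*The algorithm.* Every edge satisfies, with $r=r_{ij}$,
$$r\,\Delta_{ij}(r)\ \ge\ \frac{\theta s'_{ij}r}{d}+(1-\theta)A_{ij}(r)-\frac\theta d s''_{ij}(1-r)\ =\ (1-\theta)A_{ij}(r)+\frac{\theta s'_{ij}}d-\frac\theta ds_{ij}(1-r). \tag{5}$$
For $r>r_0$, this follows from $t^+\ge t$. For $r\le r_0$, it follows from $A_{ij}(r)=0$ and $\Delta_{ij}(r)=\theta s'_{ij}/d$.

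Since $b(i,j)=z_j+r_{ij}b(i,j)$, equation (1) gives
$$\mathrm{ALG}=\sum_jz_j+\sum_{i,j}B(i)\,r_{ij}\Delta_{ij}(r_{ij}).$$
We have $B(i)s_{ij}(1-r_{ij})=z_j$. By (2), we also have $\sum_jA_{ij}(r_{ij})=\int_{r_0}^1 M_i$. Therefore (5) and $|N(j)|\le d$ imply
$$\mathrm{ALG}\ge\sum_j\Big(1-\frac{\theta|N(j)|}d\Big)z_j+\sum_iB(i)\Big((1-\theta)\int_{r_0}^1M_i+\theta\alpha\Big)\ge(1-\theta)\Phi+\theta\alpha\sum_iB(i).$$

*The optimum.* Let $x^*$ be optimal. Since $x^*_{ij}\le1$ and $\sum_jx^*_{ij}s_{ij}\le1$, equation (2) gives
$$\sum_jx^*_{ij}s_{ij}(r_{ij}-r_0)\le\int_{r_0}^1\sum_{j:\,r_{ij}\ge t}x^*_{ij}s_{ij}\,dt\le\int_{r_0}^1M_i.$$
Hence
$$(1-r_0)\mathrm{OPT}=\sum_{i,j}x^*_{ij}z_j+\sum_iB(i)\sum_jx^*_{ij}s_{ij}(r_{ij}-r_0)\le\Phi.$$
Finally, $\sum_iB(i)\ge\mathrm{OPT}$. ◀

**Proof of Theorem 4.** It remains to choose admissible parameters. Implicit constants depend only on $\varepsilon$.

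(a) Take $\theta=\theta^*$, $v=u$, $h=0$ and $y=1/2$. Then (3) and (4) hold. Lemmas 7 and 3 give the ratio $\rho(\alpha)$.

For (b) and (c), the quantities $u$ and $1/(1-\theta^*)$ are bounded. In both cases we define $v$ by equality in (4):
$$v=\frac1{1-h}\Big(\frac{1-\theta\alpha}{1-\theta}+h\ln((1-h)y)-k\,a(h)\Big).$$

(b) For a small constant $\eta>0$, take $h=\eta/d$, $y=1/2$ and $\theta=\theta^*+dh^2$. Then $\lambda\ge h^2\ge a(h)$, so (3) holds. Moreover $v=u+(u-\ln2)h+O(dh^2)$. By Lemma 7, the ratio is at least
$$\rho(\alpha)+(1-\theta^*)e^{-u}(u-\ln2)\frac\eta d-O\Big(\frac{\eta^2}d\Big).$$
Since $u\ge1>\ln 2$, a sufficiently small $\eta=\eta(\varepsilon)$ proves the claim.

(c) By (a), we may assume that $d$ is large. Take $\theta=\theta^*$, $h=u/k$ and $y=\lambda/(\lambda+a(h))$, so that (3) holds with equality. Now $\theta^*$ is bounded away from $0$, so $\lambda=\Theta(1/d)$ and $y=1-O(1/d)$. Thus
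$$v=u+uh-\frac{kh^2}2+O(d^{-2})=u+\frac{u^2}{2k}+O(d^{-2}).$$
The ratio is at least $\rho(\alpha)+(1-\theta^*)e^{-u}u^2/(2k)-O(d^{-2})$, and the middle term equals $\kappa(\alpha)/d$. ◀

## 4 Upper Bounds for the AdWords problem

We now match Theorem 4 using only vertex-weighted instances.

▶ **Theorem 8.** *Fix $\varepsilon>0$. For fractional vertex-weighted matching in $(k,d)$-graphs, and hence for AdWords, every randomized online algorithm has competitive ratio at most*

*(a) $\rho(\alpha)+13/d$, for all $0\le k<d$;*

*(b) $\rho(\alpha)+\kappa(\alpha)/d+O_\varepsilon(d^{-2})$, if $k$ is an integer and $\alpha_0+\varepsilon\le\alpha\le1-\varepsilon$.*

### 4.1 A dual bound for online algorithms

Fix the bidders and their budgets. Suppose that a random process, independent of the algorithm, generates a bounded number of products and a set $Z\subseteq L$ of *survivors*. Let $\mathcal F_j$ denote the choices made by the process before product $j$ arrives. These choices determine products $1,\dots,j$. Put $\pi_{ij}=\Pr[i\in Z\mid\mathcal F_j]$.

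▶ **Lemma 9.** *If charges $z_j\ge0$ satisfy $z_j\ge(1-\pi_{ij})b(i,j)$ for all $i,j$, then every online algorithm has*
$$\mathbb E[\mathrm{ALG}]\le\mathbb E\Big[\sum_jz_j+\sum_{i\in Z}B(i)\Big].$$

**Proof.** Fix the algorithm's random bits, so that $x_{ij}$ is determined by $\mathcal F_j$. The hypothesis gives $\mathrm{ALG}\le\sum_jz_j+\sum_{i,j}\pi_{ij}b(i,j)x_{ij}$. The last sum has the same expectation as $\sum_{i\in Z}\sum_jb(i,j)x_{ij}$, which is at most $\sum_{i\in Z}B(i)$. ◀

### 4.2 The hard instance

▶ **Lemma 10.** *Let $K$ be a positive integer with $k\le K\le d$, and let $m_1,\dots,m_K\in\{2,\dots,d\}$. Put $r=\prod_t(1-1/m_t)$ and $H=\sum_t1/m_t$. No online algorithm for fractional vertex-weighted matching in $(k,d)$-graphs has ratio greater than*
$$\max\Big\{1-rH,\ \ \frac Kd+\Big(1-\frac Kd\Big)r\Big\}.$$

**Proof.** Let $S_t=\prod_{t'<t}(1-1/m_{t'})$, so that $S_{K+1}=r$. For $t\le K$ let $q_t=1-r/S_t\in(0,1)$. Since $S_t/m_t=S_t-S_{t+1}$,
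$$P:=\sum_{t=1}^K\frac{q_tS_t}{m_t}=1-r-rH.$$
We also write $Q=\sum_{t=1}^Kq_tS_t=\sum_{t=1}^K(S_t-r)$.

Fix a rational $w>1$. Let $\nu_t\ge1$ be the least integer with $w^{\nu_t}q_t\ge1$, and let $\nu=\max_t\nu_t$. By minimality, $w^{-\nu_t}\ge q_t/w$.

*Construction.* There are $\Gamma$ generations of bidders. Generation $g$ has $N_g=Nw^{-g}$ bidders, each with weight $B(i)=w^g$. We choose $N$ so that all the numbers $N_g$ and $N_gS_t/m_t$ are integers.

Every bidder starts *live* and may later *retire*. The *deficit* of a retired bidder is $K$ minus its current degree. The bidder is *deficient* if its deficit is positive.

The generations are processed in the order $g=1,\dots,\Gamma$. Generation $g$ goes through stages $t=1,\dots,K$. Stage $t$ is as follows.

1. Partition the $N_gS_t$ live bidders of generation $g$ into groups of size $m_t$. For each group in turn, a product adjacent to its members arrives.
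2. If $g>\nu_t$, each of these products is also adjacent to $d-m_t$ currently deficient bidders of generation $g-\nu_t$, or to all of them if fewer remain. We call these neighbors its *guests*.
3. After all products of the stage have arrived, one uniformly random member of each group retires. These choices are independent.

After stage $K$, the $rN_g$ live bidders join $Z$. Each of them gets a product adjacent to it alone.

After the last generation, *filler* products arrive. As long as a generation has deficient bidders, we add a product adjacent to $d$ of them, or to all of them if fewer remain. All unspecified choices follow a fixed order of the bidders.

Every bidder ends with degree at least $K$, and every product has degree at most $d$. The optimum gives each stage product to the group member that retired, and gives each survivor its private product. Hence $\mathrm{OPT}=\Gamma N$.

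*Counting fillers.* A filler with $d$ neighbors lowers the total deficit of its generation by $d$. A filler with fewer neighbors is adjacent to every deficient bidder of its generation, so each generation has at most $K$ such fillers.

A bidder that retires before stage $t$ misses one product in that stage. So when its stages end, generation $g$ has total deficit
$$N_g\sum_{t=1}^K(1-S_t)=N_g\big(K(1-r)-Q\big).$$
In particular, it needs at most $N_g+K$ fillers.

Now let $g\le\Gamma-\nu$. The number of guest places that later generations offer to generation $g$ is
$$\sum_{t=1}^KN_gw^{-\nu_t}\frac{S_t}{m_t}(d-m_t)\ \ge\ \frac{N_g}{w}(dP-Q)\ \ge\ N_g\big(dP-Q-(w-1)d\big),$$
where we used $0\le dP-Q\le d$.

If one of these places stays empty, then fewer than $d$ bidders of generation $g$ are deficient from that time on. In that case the generation needs at most $K$ fillers. Otherwise, its remaining deficit is at most $N_g\big(K(1-r)-dP+(w-1)d\big)$. In both cases its number of fillers is at most
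$$N_g\Big(\Big(\frac Kd(1-r)-P\Big)^++w-1\Big)+K. \tag{6}$$

*The dual solution.* Charge $w^gq_t$ to each stage-$t$ product of generation $g$. Charge $w^g$ to each filler of generation $g$, and $0$ to each private product. We check the hypothesis of Lemma 9.

- A group member in stage $t$ survives with conditional probability $r/S_t=1-q_t$. Its constraint holds with equality.
- A guest has weight $w^{g-\nu_t}\le w^gq_t$.
- The charge of a filler equals the weight of its neighbors.
- The neighbor of a private product has $\pi_{ij}=1$.

In each generation, the stage charges total $NP$ and the survivors' budgets total $Nr$. Lemma 9 and (6) give
$$\frac{\mathbb E[\mathrm{ALG}]}{\mathrm{OPT}}\le r+\max\Big\{P,\frac Kd(1-r)\Big\}+(w-1)+\frac\nu\Gamma+\frac{Kw^\Gamma}N.$$
Let $N\to\infty$, then $\Gamma\to\infty$, and then $w\downarrow1$. Since $r+P=1-rH$, the lemma follows. ◀

For example, take $K=50$, $d=100$ and $m_t=41$ for all $t$. Then $r=(40/41)^{50}=0.29094\ldots$, and both terms of the maximum are below $0.6455$.

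### 4.3 Choosing the group sizes

**Proof of Theorem 8.** (a) Let $\bar\alpha=\max\{\alpha,\alpha_0\}$ and $K=\lceil\bar\alpha d\rceil$. Replacing $\alpha$ by $\bar\alpha$ changes neither $u$ nor $\rho$. Since $u^3e^{-u}\le27/e^3$,
$$\frac{4u^3e^{-u}}K\le\frac{108}{e^3\alpha_0d}<\frac{13}d.$$
If $K<4u$, then $1-\rho(\alpha)=ue^{-u}<4u^3e^{-u}/K$, and the claim is trivial.

Otherwise, apply Lemma 10 with all $m_t$ equal to $m=\lfloor K/u\rfloor\in[4,d]$. Then $H\ge u$ and $r\le e^{-u}$. By Lemma 3, the second term of the maximum is at most $\rho(\alpha)+1/d$. For the first term,
$$-\ln r\le\frac K{m-1}\le\frac u{1-2u/K}\le u+\frac{4u^2}K.$$
Therefore $1-rH\le1-ue^{-u}(1-4u^2/K)<\rho(\alpha)+13/d$.

(b) We may assume that $d$ is large. Take $K=k$, and put
$$\gamma=\frac{u^2}{2k},\qquad v^*=u-\frac\gamma{u-\alpha}.$$
The real number $m^*$ with $-k\ln(1-1/m^*)=v^*$ is $k/u+O(1)$. We choose each $m_t$ from $\{\lfloor m^*\rfloor,\lfloor m^*\rfloor+1\}\subseteq[2,d]$.

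The two constant choices place $-\ln r$ on opposite sides of $v^*$. Changing one $m_t$ changes $-\ln r$ by $O(d^{-2})$. Hence some choice has $-\ln r=v^*+O(d^{-2})$. For this choice,
$$H=-\ln r-\sum_t\frac1{2m_t^2}+O(d^{-2})=v^*-\gamma+O(d^{-2}).$$
Expanding around $u$ and using Lemma 3, we obtain
$$1-rH=\rho(\alpha)+e^{-u}\big((u-1)(v^*-u)+\gamma\big)+O(d^{-2}),$$
$$\alpha+(1-\alpha)r=\rho(\alpha)-(1-\alpha)e^{-u}(v^*-u)+O(d^{-2}).$$
In both lines, the first-order correction equals $\frac{1-\alpha}{u-\alpha}e^{-u}\gamma=\kappa(\alpha)/d$. ◀

## 5 Allocation problem

We return to equal bids, so each product $j$ has one price $b(j)$. Let $n=\lfloor d-k\rfloor$ and $\mu=(k+n)/d\in(1-1/d,1]$. Write
$$\Lambda=\mu(1-\alpha)(1-1/d)^n=1-\tau^*(k,d).$$

▶ **Theorem 11.** *For every real $k\in[1,d)$, there is a deterministic $\tau^*(k,d)$-competitive algorithm for the fractional allocation problem in $(k,d)$-graphs, with arbitrary budgets and prices.*

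We have $\mu\le e^{\mu-1}$ and $(1-1/d)^n\le e^{-n/d}$. At least one of these is strict because $k<d$. Multiplying them shows that $\tau^*(k,d)>\tau(\alpha)$.

### 5.1 The Layered-Split algorithm

Let $\ell_t=\alpha+t/d$ for $0\le t\le n$, so that $\ell_n=\mu$. Divide $[0,1)$ into the *layers*
$$I_0=[0,\ell_0),\qquad I_t=[\ell_{t-1},\ell_t)\quad(1\le t\le n),\qquad I_{n+1}=[\mu,1).$$
The last layer may be empty. A bidder at level $1$ is *full*.

**Algorithm 2** The Layered-Split algorithm.

When product $j$ arrives, repeat the following until $j$ is sold or all its neighbors are full:

1. Find the lowest layer $I_t$ that contains the level of a bidder in $N(j)$.
2. Give equal fractions of $j$ to all its neighbors in that layer, until $j$ runs out or one of them leaves the layer.

The part of $j$ sold in one iteration is a *piece of class $t$*. Any unsold remainder also counts as a piece. The *value* of a piece is $b(j)$ times the fraction of $j$ that it represents.

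### 5.2 The algorithm's feasibility

▶ **Lemma 12.** *Algorithm 2 is feasible, and every bidder ends at level at least $\alpha$. Suppose that bidder $i$ ends at level $\ell_{t-1}+\delta\in I_t$, where $t\ge1$. Then every piece adjacent to $i$ is sold and has class at most $t$. Those of class exactly $t$ have total value at most $d\delta B(i)$.*

**Proof.** Each iteration finishes the product or moves a bidder out of a layer, so the loop terminates. No product is oversold, and no level exceeds $1$.

Suppose that $i$ ends in $I_t$, for some $t\ge0$. It is never full and never above $I_t$. So all adjacent pieces are sold and have class at most $t$.

While an adjacent piece of class $t$ is being sold, $i$ lies in $I_t$ and receives at least a $1/d$ fraction of it. For $t\ge1$, this gives the stated bound. For $t=0$, it would give $\ell(i)\ge k/d$, which contradicts $\ell(i)\in I_0$. ◀

### 5.3 The algorithm's competitive ratio

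**Proof of Theorem 11.** Define $\beta_t=\mu(1-1/d)^{n-t}$ for $0\le t\le n$, and $\beta_{n+1}=1$. Then
$$0\le d(\beta_t-\beta_{t-1})\le\beta_t\qquad(1\le t\le n+1), \tag{7}$$
with equality on the right for $t\le n$.

Let $F$ be the continuous function on $[0,1]$ with $F(0)=0$ and slope $\beta_t$ on $I_t$. Since $\Lambda=(1-\alpha)\beta_0$, we have $F(\ell_0)=\alpha\beta_0=\beta_0-\Lambda$. By induction, using the equality case of (7),
$$F(\ell_t)=\beta_t-\Lambda\ge0\quad(0\le t\le n),\qquad F(1)=F(\mu)+1-\mu=1-\Lambda. \tag{8}$$

For a piece $p$ of value $V_p$, set $\beta(p)=\beta_t$ if it has class $t$, and $\beta(p)=1$ if it is unsold. Selling $p$ increases $\sum_iB(i)F(\ell(i))$ by $\beta(p)V_p$. Hence
$$\mathrm{ALG}=\sum_p(1-\beta(p))V_p+\sum_iB(i)F(\ell(i)).$$

Let $x^*$ be optimal. Put $o_{ip}=x^*_{ij}V_p$ for each piece $p$ of product $j$. Then $\sum_io_{ip}\le V_p$ and $\sum_po_{ip}\le B(i)$, and
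$$(1-\Lambda)\mathrm{OPT}\le\sum_p(1-\beta(p))V_p+\sum_i\sum_po_{ip}(\beta(p)-\Lambda).$$
It therefore suffices to show that $\sum_po_{ip}(\beta(p)-\Lambda)\le B(i)F(\ell(i))$ for each $i$.

*Case 1: $i$ ends full.* The sum is at most $B(i)(1-\Lambda)=B(i)F(1)$.

*Case 2: $\ell(i)=\ell_{t-1}+\delta\in I_t$ with $t\ge1$.* By Lemma 12, (7) and (8), the sum is at most
$$B(i)(\beta_{t-1}-\Lambda)+d\delta B(i)(\beta_t-\beta_{t-1})\le B(i)\big(F(\ell_{t-1})+\delta\beta_t\big)=B(i)F(\ell(i)).$$

By Lemma 12, there are no other cases. ◀

## 6 Upper Bounds for the allocation problem

For integer $k$, the instance of [6] begins by eliminating $k$ bidders from each group of $d$. To handle real $k$, we replace these groups by a symmetric set system.

▶ **Theorem 13.** *For every real $k\in[1,d)$, no randomized online algorithm for the fractional allocation problem in $(k,d)$-graphs has ratio greater than $\tau^*(k,d)$. The same holds for $b$-matching with unrestricted capacities.*

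**Proof.** A $(k',d)$-graph with $k'\ge k$ is also a $(k,d)$-graph, and $\tau^*(\cdot,d)$ is continuous at every irrational $k$. We may therefore assume that $k$ is rational. Choose an integer $M\ge d$ such that $\alpha M$ is an integer.

*The gadget.* There is one bidder of budget $1$ for each subset of $\{1,\dots,M\}$ of size $\alpha M$. Their number is $N_0=\binom M{\alpha M}\ge d$. For each family of $d$ distinct bidders whose sets cover $\{1,\dots,M\}$, there is a product adjacent to that family. Such families exist because $\alpha d\ge1$ and $N_0\ge d$.

All these products have the same price, and their prices sum to $\alpha N_0$. By symmetry, the bids of each bidder sum to $d\alpha=k$.

For any element $\xi$, every product has a neighbor whose set contains $\xi$. Suppose that we split each product equally among these neighbors. The permutations fixing $\xi$ act transitively on the $\alpha N_0$ bidders containing $\xi$. So each of them receives value exactly $1$.

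*The instance.* Take $d^n$ disjoint copies of the gadget, with $N=d^nN_0$ bidders in total, and present all their products. Then choose $\xi$ uniformly at random and retire every bidder whose set contains it.

Next run stages $t=1,\dots,n$. In stage $t$, a fraction $S_t=(1-\alpha)(1-1/d)^{t-1}$ of the bidders is live. Partition the live bidders into groups of $d$, and present one product of price $1$ for each group. Then retire a uniformly random member of each group.

A fraction $r=(1-\alpha)(1-1/d)^n$ of the bidders survives. Each survivor gets a private product of price $1$. The instance is a $(k,d)$-graph, and $\mathrm{OPT}=N$.

*The dual solution.* Charge $(1-r)b(j)$ to each gadget product, $1-r/S_t$ to each stage-$t$ product, and $0$ to each private product. The conditional survival probabilities of their neighbors are $r$, $r/S_t$ and $1$, respectively. So Lemma 9 applies. Since $\sum_{t=1}^nS_t/d=1-\alpha-r$, it gives
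$$\frac{\mathbb E[\mathrm{ALG}]}N\le r+\alpha(1-r)+\sum_{t=1}^n\frac{S_t-r}d=1-r\Big(\alpha+\frac nd\Big)=\tau^*(k,d).$$

All prices are rational. Scaling prices and budgets by a common denominator, and cutting the products into unit pieces, gives a $b$-matching instance with the same bound. ◀
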